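\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Matching the Truncated SVD with Few Columns:\\
Optimal Frobenius Bounds under Leverage Score Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many columns of a matrix are needed to come within a factor $1+\eps$ of the
squared Frobenius error of its best rank-$k$ approximation? In general the answer
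is about $k/\eps$. Papailiopoulos, Kyrillidis and Boutsidis showed that order
$(k/\eps)^{1/\eta}$ columns suffice if the leverage scores follow a power law with
exponent $1+\eta$.

We determine the worst-case answer, up to absolute constants, for \emph{every}
sequence of leverage scores and every $\eps\in[0,1]$. A deterministic
polynomial-time algorithm attains it, and is even optimal up to a constant for each
leading singular subspace separately. Under the power law, the optimal exponent of
$1/\eps$ is $(1-2\eta)/(1+2\eta)$ for $\eta<1/2$. At $\eta=1/2$ the dependence is
logarithmic. For $\eta>1/2$ it disappears: a number of columns independent of
$\eps$ and of the size of the matrix is at least as accurate as the truncated SVD.
\end{abstract}

\section{Introduction}

A low-rank approximation built from actual columns of a data matrix keeps the
meaning of the original features. The price is that more than $k$ columns may be
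needed to compete with $k$ principal components. We study this price in the
following form of the Column Subset Selection Problem (CSSP).

\medskip
\textsc{Column Subset Selection Problem.} \textit{Given $A\in\R^{m\times n}$, an
integer $1\le k<\rank(A)$ and $\eps\in[0,1]$, find a matrix $C$, made of as few
columns of $A$ as possible, with
\begin{equation}\label{eq:goal}
\FN{A-CC^\dagger A}^2\le(1+\eps)\,\FN{A-A_k}^2 .
\end{equation}
Here $A_k$ is the rank-$k$ truncated SVD of $A$ and $C^\dagger$ is the
pseudo-inverse of $C$.}

\medskip
Our bounds are expressed through the leverage scores.

\begin{definition}[Leverage scores]
Let $V_k\in\R^{n\times k}$ hold the $k$ leading right singular vectors of $A$. We
call $P=V_kV_k\T$ the \emph{leading projector} of $A$. The \emph{leverage scores}
are $\ell_i=P_{ii}$. We number the columns so that $\ell_1\ge\dots\ge\ell_n$, and
we write $\tau_i=\sum_{j\ge i}\ell_j$ for the tail sums. A \emph{profile} is any
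nonincreasing sequence in $[0,1]^n$ whose sum is an integer $k$ with $1\le k<n$.
\end{definition}

Two results form the starting point. Guruswami and Sinop~\cite{GS12} achieve
\eqref{eq:goal} for every matrix with $\lceil k/\eps\rceil+k-1$ columns, and show
that this is asymptotically best possible. Their hard instances have equal leverage
scores. Papailiopoulos, Kyrillidis and Boutsidis~\cite[Theorems 2 and 3]{PKB14}
analyze Jolliffe's rule~\cite{Jol72}, which keeps the $c$ columns of largest score.
They prove that if $\tau_{c+1}<\eps<1$, then
\begin{equation}\label{eq:pkb}
\|A-CC^\dagger A\|_\xi^2<(1-\eps)^{-1}\|A-A_k\|_\xi^2,\qquad \xi\in\{2,\mathrm F\}.
\end{equation}
If $\ell_i=\ell_1/i^{1+\eta}$, this takes $O_\eta((k/\eps)^{1/\eta})$ columns, which
improves on $k/\eps$ when $\eta>1$. They also find power-law decay in many real
data sets.

Thus decaying scores can make the problem easier, but neither result says by how
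much. \emph{Given the leverage scores of a matrix, how many columns are really
needed?}

\subsection{Contributions}

We answer this question for every profile. Put
\begin{equation}\label{eq:Gamma}
w_i=\sqrt{\ell_i\min\{1,\tau_i\}},\qquad
\Gamma_\eps=\sum_{i=1}^n\min\Big\{w_i,\ \frac{w_i^2}{\eps}\Big\},
\end{equation}
with $\Gamma_0=\sum_iw_i$. Then $\Theta(\Gamma_\eps)$ columns are sufficient, and
in the worst case necessary (Theorem~\ref{thm:main}). Behind this is a finer
result: when the whole projector $P$ is prescribed, the worst-case number of
columns is given, up to constants, by a convex program
(Theorem~\ref{thm:subspace}). One deterministic algorithm attains both bounds.

Two consequences show the size of the gain. Whenever the algorithm of~\cite{PKB14}
selects $c_0$ columns to obtain \eqref{eq:pkb}, ours selects $O(\sqrt{kc_0})$
columns and obtains the Frobenius factor $1+\eps^2$. Under the power law, we
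improve on the exponents of both~\cite{PKB14} and~\cite{GS12} for every $\eta>0$,
and for $\eta>1/2$ we may take $\eps=0$ (Theorem~\ref{thm:power}).

We also sharpen \eqref{eq:pkb} directly, under its own hypothesis
(Theorem~\ref{thm:warm}), and we find the optimal number of columns when the
approximation must have rank $k$ (Theorem~\ref{thm:rankk}). All new bounds concern
the Frobenius norm. The paper is theoretical and reports no experiments.

\subsection{Notation}

Let $E=A-A_k=A(I-P)$ and $\opt=\FN{E}^2$. If $\sigma_k(A)=\sigma_{k+1}(A)$, any
valid choice of $P$ may be used. For $S\subseteq\{1,\dots,n\}$, the matrix $A_S$
consists of the columns indexed by $S$, and $\Pi_S$ is the orthogonal projector
onto their span. We write
\[
R_S=A\T(I-\Pi_S)A,\qquad \err(S)=\tr R_S=\FN{A-A_SA_S^\dagger A}^2 .
\]
The symbol $\preceq$ denotes the positive semidefinite order. Let
$\varphi(x)=x^2/\max\{x,\eps\}$ for $x>0$ and $\varphi(0)=0$, so that
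$\Gamma_\eps=\sum_i\varphi(w_i)$. The function $\varphi$ is increasing, and
$\varphi(bx)\le b^2\varphi(x)$ for $b\ge1$. Constants in $O(\cdot)$ and
$\Theta(\cdot)$ are absolute unless a subscript shows a dependence.

\section{Deterministic Column Selection}

The algorithm combines three known procedures. For a size parameter $r\ge1$ it does
the following.

\medskip\noindent{\bf Step 1:} Find a set $J_1$ of $2k$ columns with
$\err(J_1)\le2\,\opt$. By~\cite[Theorem 1.1]{GS12}, for any $s\ge k$ one can find
$s$ columns with error at most $\frac{s+1}{s+1-k}\opt$ in deterministic polynomial
time.

\medskip\noindent{\bf Step 2:} Find a set $J_2$ of $2k+2r$ linearly independent
columns such that exchanging one of them for another column of $A$ multiplies
$\det(A_{J_2}\T A_{J_2})$ by at most $2$. The strong rank-revealing QR algorithm of
Gu and Eisenstat~\cite{GE96}, with parameter $f=\sqrt2$, finds such a set in
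polynomial time.

\medskip\noindent{\bf Step 3:} Starting from $J_1\cup J_2$, make $4r$ \emph{greedy
steps}. A greedy step adds a column that decreases $\err$ the most, and does nothing
if the error is already zero.

\medskip
Step 2 is what makes $\eps=0$ possible. Either it leaves only short residual
columns, and then Step 3 converges quickly, or it removes a substantial part of $E$,
and then Step 3 has room to spare. Algorithm~\ref{alg} increases $r$ until the
target is met. It uses one SVD, to compute $\opt$, and polynomially many further
arithmetic operations.

\begin{algorithm}[ht]
\caption{\texttt{SelectColumns}$(A,k,\eps)$}\label{alg}
\begin{algorithmic}[1]
\For{$r=1,2,\dots$}
\State If $\rank(A)\le2k+2r$, return a set of columns that is a basis of the column space.
\State Compute $S$ by Steps 1--3, so that $|S|\le4k+6r$.
\State If $\err(S)\le(1+\eps)\,\opt$, return $S$.
\EndFor
\end{algorithmic}
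\end{algorithm}

\section{Approximation guarantees}

The following is our main result. The theorems of this section are proved in
Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $\ell$ be a profile with sum $k$, and let $\eps\in[0,1]$.
\begin{enumerate}
\item[(i)] For every $A$ with leverage scores $\ell$, Algorithm~\ref{alg} returns at
most $4k+12\,\Gamma_\eps+6$ columns, and they satisfy \eqref{eq:goal}.
\item[(ii)] There is a matrix with leverage scores exactly $\ell$ for which every set
of columns satisfying \eqref{eq:goal} has size at least
$\max\{k,\Gamma_\eps/704\}$.
\end{enumerate}
Moreover $\Gamma_\eps\ge k-\frac12$. Hence the worst-case number of columns for the
profile $\ell$ is $\Theta(\Gamma_\eps)$.
\end{theorem}

The scores are only the diagonal of $P$, and the algorithm adapts to the rest of $P$
as well. For an orthogonal projector $P\in\R^{n\times n}$ of rank $k$, $1\le k<n$,
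let $c^\star_\eps(P)$ be the least $c$ such that every matrix with leading projector
$P$ has a set of at most $c$ columns satisfying \eqref{eq:goal}. Define
\begin{equation}\label{eq:gamma}
\gamma_\eps(P)=\max\Big\{\tr(FP)-\frac\eps2\FN{F}^2\ :\ F\succeq0,\ \
(F^2)_{ii}\le1\text{ for all }i\Big\}.
\end{equation}
The last constraint says that the rows of $F$ have norm at most one. Taking $F=P$
shows that $\gamma_\eps(P)>0$.

\begin{theorem}\label{thm:subspace}
For every such $P$ and every $\eps\in[0,1]$,
\[
\max\Big\{k,\ \frac{\gamma_\eps(P)}{11}\Big\}\ \le\ c^\star_\eps(P)\ \le\
4k+6\lceil\gamma_\eps(P)\rceil .
\]
On every matrix with leading projector $P$, Algorithm~\ref{alg} returns at most
$4k+6\lceil\gamma_\eps(P)\rceil\le70\,c^\star_\eps(P)$ columns.
\end{theorem}

\subsection{The number of columns under a power law}

Since $\ell_1\le1$, the exact law $\ell_i=\ell_1/i^{1+\eta}$ of~\cite{PKB14} forces
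$k\le1+1/\eta$. To cover all ranks, we let the decay begin after $K$ columns. The
exact law is included by taking $K=1$ and $\alpha=1+\eta$.

\begin{theorem}\label{thm:power}
Let $\alpha>1$, $K\ge1$ and $\eps\in(0,1]$, and suppose that $\ell_i\le(K/i)^\alpha$
for all $i$. Then Algorithm~\ref{alg} achieves \eqref{eq:goal} with
$O_\alpha(\mu)$ columns, where
\[
\mu=\begin{cases}
K^{\frac{2\alpha}{2\alpha-1}}\,\eps^{-\frac{3-2\alpha}{2\alpha-1}}, & 1<\alpha<3/2,\\
K^{3/2}\log(2/\eps), & \alpha=3/2,\\
K^{\frac{\alpha}{2\alpha-2}}, & 3/2<\alpha<2,\\
K\log(2K), & \alpha=2,\\
K, & \alpha>2.
\end{cases}
\]
For $\alpha>3/2$ this also holds with $\eps=0$.

All five bounds are tight. If $0<\eps\le K^{-\alpha/(\alpha-1)}$ and $n$ is large
enough, some matrix satisfying the hypothesis requires $\Omega_\alpha(\mu)$ columns.
For $K=1$ its scores follow the exact law $\ell_i=\ell_1/i^\alpha$.
\end{theorem}

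For example, if $\alpha>2$ and $K=O(k)$, then $O_\alpha(k)$ columns give
$\FN{A-CC^\dagger A}\le\FN{A-A_k}$, whatever the dimensions and the singular values
of $A$.

\subsection{Theoretical comparison to earlier bounds}

We first compare with~\cite{PKB14}, for an arbitrary profile. Let $c_0\ge k$ satisfy
$\tau_{c_0+1}<\eps$, as the output size of their algorithm does. By Cauchy--Schwarz,
\[
\Gamma_{\eps^2}\le\sum_{i\le c_0}\sqrt{\ell_i}+\frac{\tau_{c_0+1}^2}{\eps^2}
\le\sqrt{kc_0}+1 .
\]
So Algorithm~\ref{alg} reaches the factor $1+\eps^2$ with at most
$4k+12\sqrt{kc_0}+18$ columns.

Next we compare with the $O(k/\eps)$ bounds of~\cite{BDM14,GS12}. We always have
$\Gamma_\eps\le\sum_i\ell_i/\eps=k/\eps$. For equal scores,
$\Gamma_\eps=\Theta(\min\{k/\eps,\sqrt{nk}\})$. This agrees with the estimates in
\cite[Sections 3 and 6]{GS12}, whose constants are better in that case. As the
scores become less uniform, $\Gamma_\eps$ can be smaller by an arbitrary factor.
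Table~\ref{tab} shows the effect for the exact power law. At $\eta=1/4$, for
instance, the three bounds are $\eps^{-4}$, $\eps^{-1}$ and $\eps^{-1/3}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $0<\eta<1/2$ & $\eta=1/2$ & $\eta>1/2$\\
\midrule
Largest scores~\cite{PKB14} & $\eps^{-1/\eta}$ & $\eps^{-2}$ & $\eps^{-1/\eta}$\\
General matrices~\cite{BDM14,GS12} & $\eps^{-1}$ & $\eps^{-1}$ & $\eps^{-1}$\\
Theorem~\ref{thm:power} (optimal) & $\eps^{-(1-2\eta)/(1+2\eta)}$ & $\log(2/\eps)$ & $1$\\
\bottomrule
\end{tabular}
\caption{Columns sufficient for \eqref{eq:goal} when $\ell_i=\ell_1/i^{1+\eta}$, up
to factors depending only on $\eta$.}\label{tab}
\end{table}

\section{Related work}

The closest work is~\cite{PKB14}. Its thresholding argument was carried over to
ridge leverage scores by McCurdy~\cite{McC18} and to generalized leverage scores by
Ordozgoiti, Matakos and Gionis~\cite{OMG22}. In both cases the number of columns
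under a power law is polynomial in $1/\eps$. Belhadji, Bardenet and
Chainais~\cite{BBC20} use sparsity and decay of the scores to bound the error of
exactly $k$ columns drawn from a determinantal process. Yang et al.~\cite{YZJZ15}
study the spectral error of sampling by the square roots of the scores.
Derezi\'nski, Khanna and Mahoney~\cite{DKM20} exploit decay of the singular values,
about which we assume nothing. We know of no earlier matching upper and lower bounds
for \eqref{eq:goal} under a general prescribed profile or subspace.

For general matrices, relative-error bounds come from leverage score
sampling~\cite{DMM08}, adaptive sampling~\cite{DV06}, sparsification~\cite{BDM14}
and volume sampling~\cite{DR10,GS12}. See Epperly~\cite{Epp26} for a recent, nearly
optimal analysis of adaptive sampling.

Several of our tools are borrowed. Refining a coarse approximation by adaptive steps
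is the scheme of~\cite{DV06,BDM14}. The greedy step is studied
in~\cite{FGK11,ABF16,FL24}, and the recursion in Lemma~\ref{lem:rec} is standard in
greedy approximation~\cite{DT96}. Lemma~\ref{lem:vol} is a short consequence of the
exchange condition of~\cite{GE96}; Neumayer and Ullrich~\cite{NU26} prove a related
sharp bound for oversampled maximum-volume subsets in terms of Kolmogorov widths.
Hard instances with very large leading singular values appear in~\cite{DV06,GS12}.
What we add is the program \eqref{eq:gamma}, its use in both directions, and its
evaluation for every profile.

\section{Proofs}\label{sec:proofs}

We begin with some elementary facts. Split the error as $\err(S)=\Phi(S)+\Psi(S)$,
where
\[
\Phi(S)=\tr(R_SP)=\FN{(I-\Pi_S)A_k}^2,\qquad
\Psi(S)=\tr(R_S(I-P))=\opt-\FN{\Pi_SE}^2 .
\]
If $S\subseteq S'$, then $0\preceq R_{S'}\preceq R_S$. So $\Phi$, $\Psi$ and the
diagonal entries of $R_S$ do not increase when columns are added. The rows and
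columns of $R_S$ indexed by $S$ are zero.

Write $R=R_S$. Adding a column $i$ with $R_{ii}>0$ replaces $R$ by
$R-Re_ie_i\T R/R_{ii}$, which lowers the error by $(R^2)_{ii}/R_{ii}$. If
$R_{ii}=0$, then row $i$ of $R$ is zero. Hence the decrease $g$ achieved by a greedy
step from $S$ is positive unless $R=0$, and
\begin{equation}\label{eq:gain}
(R^2)_{ii}\le g\,R_{ii}\quad\text{for all }i,\qquad\qquad \FN{R}^2\le g\,\err(S).
\end{equation}

\begin{lemma}\label{lem:rec}
Let $b>0$, $t\ge1$ and $x_0\ge x_1\ge\dots\ge x_t$. If $x_u-x_{u+1}\ge x_u^2/b$
whenever $u<t$ and $x_u>0$, then $x_t\le b/t$.
\end{lemma}

\begin{proof}
We may assume $x_t>0$. Then
$1/x_{u+1}-1/x_u=(x_u-x_{u+1})/(x_ux_{u+1})\ge1/b$. Sum over $u<t$.
\end{proof}

For $G\succeq0$ and a matrix $Z$ with $n$ rows, define
\[
\mathcal E_G(S,Z)=\min\big\{\tr(Y\T GY):\ Y\text{ and }Z\text{ agree in all rows outside }S\big\}.
\]
This quantity is monotone and positively homogeneous in $G$. For $G=A\T A$, least
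squares gives $\mathcal E_G(S,Z)=\FN{(I-\Pi_S)AZ}^2$. In that case
$\err(S)=\mathcal E_G(S,I)$ and $\Phi(S)=\mathcal E_G(S,V_k)$.

\subsection{Proof of Theorem~\ref{thm:subspace}}

Write $\gamma=\gamma_\eps(P)$. For the upper bound we need to know what Step 2 gains.

\begin{lemma}\label{lem:vol}
Let $J=J_2$ be the set from Step 2, and let $d=\max_i(R_J)_{ii}$. Then
$\Psi(J)\le\opt-rd$.
\end{lemma}

\begin{proof}
Let $s=2k+2r$. Step 2 is run only if $\rank(A)>s$, so $d>0$, and $d$ is attained at
some $i\notin J$. For $j\in J$, let $p_j$ be the squared distance from column $j$ to
the span of the columns in $J\setminus\{j\}$. Column $i$ has squared distance at
least $d$ from this span. Exchanging $j$ for $i$ therefore multiplies the Gram
determinant by at least $d/p_j$, so $p_j\ge d/2$.

The numbers $1/p_j$ are the diagonal entries of $(A_J\T A_J)^{-1}$. Thus
$\sum_{j=1}^s\sigma_j(A_J)^{-2}\le2s/d$, and Cauchy--Schwarz gives
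\[
\sum_{j=k+1}^{s}\sigma_j(A_J)^2\ \ge\ \frac{(s-k)^2d}{2s}\ \ge\ \frac{(s-2k)d}{2}=rd .
\]
The columns of $\Pi_JE$ indexed by $J$ form the matrix $A_J-\Pi_J(A_k)_J$, in which
the second term has rank at most $k$. By the Eckart--Young theorem,
$\FN{\Pi_JE}^2\ge rd$.
\end{proof}

\paragraph{The upper bound.}
It suffices to show that the algorithm stops in round $r=\lceil\gamma\rceil$, if it
gets that far. This is clear if $\rank(A)\le2k+2r$. Otherwise let $S_u$ be the set
after $u$ greedy steps, let $d>0$ be as in Lemma~\ref{lem:vol}, and put
\[
x_u=\err(S_u)-\Psi(J_2),\qquad y=\max\{d,\ \eps\,\opt/\gamma\}.
\]
Since $S_u\supseteq J_2$, we have $x_u\le\Phi(S_u)$.

Suppose that $x_u>0$, and let $R=R_{S_u}$ and $g=x_u-x_{u+1}>0$. Because $S_u$
contains $J_1$ and $J_2$, we have $\tr R\le2\,\opt$ and $R_{ii}\le d\le y$. By
\eqref{eq:gain}, the matrix $F=R/\sqrt{gy}$ is feasible in \eqref{eq:gamma} and
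satisfies $\FN{F}^2\le2\,\opt/y$. Therefore
\[
\frac{x_u}{\sqrt{gy}}\le\tr(FP)\le\gamma+\frac\eps2\FN{F}^2
\le\gamma+\frac{\eps\,\opt}{y}\le2\gamma .
\]
This says that $x_u-x_{u+1}\ge x_u^2/(4\gamma^2y)$. Lemma~\ref{lem:rec} now gives
\[
x_{4r}\le\gamma^2y/r\le\gamma y\le rd+\eps\,\opt .
\]
By Lemma~\ref{lem:vol}, $\err(S_{4r})=\Psi(J_2)+x_{4r}\le(1+\eps)\,\opt$, as required.

\medskip
The lower bound reverses this argument: it builds a hard matrix from a feasible $F$.
The next lemma imposes a prescribed leading projector on any positive definite matrix.

\begin{lemma}\label{lem:lift}
Let $P$ be an orthogonal projector of rank $k$, $1\le k<n$. Let $H\succ0$,
$0<\delta<1/2$ and $M=\tr(H)/\delta$. Define
\[
G=MP+(I-P)H(I-P),\qquad A=G^{1/2}.
\]
Then $A$ is invertible, $P$ is its unique leading projector, and:
\begin{enumerate}
\item[(a)] $\opt=\tr H-\tr(HP)$;
\item[(b)] $\mathcal E_G(S,Z)\ge(1-\delta)\,\mathcal E_H(S,Z)$ for all $S$ and $Z$;
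\item[(c)] $\err(S)>2\,\opt$ whenever $|S|<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the range of $P$, the matrix $G$ has eigenvalue $M$. Its other eigenvalues lie in
$(0,\delta M]$. This gives the first claims and (a). For $x\in\R^n$, convexity of the
quadratic form of $H$ gives
\[
x\T Hx\le\frac{x\T(I-P)H(I-P)x}{1-\delta}+\frac{x\T PHPx}{\delta}
\le\frac{x\T Gx}{1-\delta}.
\]
So $G\succeq(1-\delta)H$, which implies (b). If $|S|<k$, then
$\err(S)\ge\sigma_k(A)^2=M>2\tr H\ge2\,\opt$.
\end{proof}

\paragraph{The lower bound.}
Let $F$ attain the maximum in \eqref{eq:gamma}. Obtain $F_0$ from $F$ by setting all
eigenvalues smaller than $4$ to zero. Then
\[
F_0^2\preceq F^2,\qquad \tr F_0\le\tfrac14\FN{F}^2,\qquad \tr(F_0P)\ge\tr(FP)-4k .
\]
Let $d_i=\max\{(F^2)_{ii},1/n\}\le1$, $D=\diag(d_1,\dots,d_n)$ and
$H=F_0+\frac14D\succ0$. Then $\tr H\le\frac12\FN{F}^2+\frac14$, and so
\begin{equation}\label{eq:Hvalue}
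\tr(HP)-\eps\tr H\ge\gamma-4k-\tfrac14 .
\end{equation}
Next, $\|He_i\|_2\le\sqrt{d_i}+d_i/4\le\frac54\sqrt{d_i}$. For nonempty $S$, the
principal submatrices satisfy $(H_{SS})^{-1}\preceq4(D_{SS})^{-1}$. The Schur
complement formula therefore gives
\[
\mathcal E_H(S,I)=\tr H-\tr\big((H_{SS})^{-1}(H^2)_{SS}\big)
\ge\tr H-4\sum_{i\in S}\frac{(H^2)_{ii}}{d_i}\ge\tr H-\tfrac{25}{4}|S| .
\]
Take $A$ from Lemma~\ref{lem:lift}, with $\delta$ so small that $\delta\tr H\le1/2$.
Suppose that $\err(S)\le(1+\eps)\,\opt$. Then $|S|\ge k\ge1$ by (c), while (a) and
(b) give
\[
\tr H-\tfrac{25}4|S|-\tfrac12\ \le\ \err(S)\ \le\ \tr H-\tr(HP)+\eps\tr H .
\]
Together with \eqref{eq:Hvalue}, this yields
$\gamma\le\frac{25}4|S|+4k+\frac34\le11|S|$, which proves the lower bound.

Finally, $c^\star_\eps(P)$ is an integer, so
$\lceil\gamma\rceil\le11\,c^\star_\eps(P)$ and
$4k+6\lceil\gamma\rceil\le70\,c^\star_\eps(P)$. \qed

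\subsection{Proof of Theorem~\ref{thm:main}}

We show that the largest value of $\gamma_\eps(P)$ over projectors with diagonal
$\ell$ lies between $\Gamma_\eps/64$ and $2\Gamma_\eps$.

\begin{lemma}\label{lem:upper}
If the orthogonal projector $P$ has diagonal $\ell$, then
$\gamma_\eps(P)\le2\Gamma_\eps$.
\end{lemma}

\begin{proof}
We have $\sum_jP_{ij}^2=\ell_i$ and $P_{ij}^2\le\ell_i\ell_j$. Hence
$\sum_{j\ge i}P_{ij}^2\le w_i^2$. For a feasible $F$, put
$f_i=(\frac12F_{ii}^2+\sum_{j>i}F_{ij}^2)^{1/2}\le1$. Then $\FN{F}^2=2\sum_if_i^2$,
and by Cauchy--Schwarz
\begin{equation}\label{eq:tri}
\tr(FP)=2\sum_i\Big(\tfrac12F_{ii}P_{ii}+\sum_{j>i}F_{ij}P_{ij}\Big)\le2\sum_if_iw_i .
\end{equation}
The objective in \eqref{eq:gamma} is thus at most $\sum_i(2f_iw_i-\eps f_i^2)$. The
$i$th term is at most $2w_i$, and it is at most $w_i^2/\eps$ if $\eps>0$.
\end{proof}

For the converse we use projectors that have rank one on prescribed blocks.

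\begin{lemma}\label{lem:blocks}
Let $\ell$ be a profile. Partition $\{i:\ell_i>0\}$ into nonempty blocks, each of
total score at most $1$. Then there is an orthogonal projector $P$ with diagonal
$\ell$ such that $P_{ij}=\sqrt{\ell_i\ell_j}$ whenever $i$ and $j$ share a block.
\end{lemma}

\begin{proof}
Let $m_b$ be the total score of block $b$. By Horn's theorem~\cite{Hor54}, every
vector with entries in $[0,1]$ and integer sum $k$ is the diagonal of a real
orthogonal projector of rank $k$. So there are $q_b\in\R^k$ with $\|q_b\|_2^2=m_b$
and $\sum_bq_bq_b\T=I_k$. Let row $i$ of $V$ be $\sqrt{\ell_i/m_b}\,q_b\T$ if $i$
lies in block $b$, and zero if $\ell_i=0$. Then $V\T V=I_k$, and $P=VV\T$ has the
stated entries.
\end{proof}

\begin{lemma}\label{lem:lower}
For every profile $\ell$ and every $\eps\in[0,1]$, some orthogonal projector $P$ with
diagonal $\ell$ has $\gamma_\eps(P)\ge\Gamma_\eps/64$.
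\end{lemma}

\begin{proof}
Throughout, indices range over those with positive score.

\emph{The blocks.} For each shift $\rho\in\{0,\frac14\}$, cut the real line into the
intervals $(\rho+\frac b2,\rho+\frac{b+1}2]$, $b\in\mathbb Z$. Let each index with
$\ell_i>1/2$ be a block by itself. Group the other indices according to the interval
that contains $\tau_i$. Such a group consists of consecutive indices $p,\dots,q$, and
its total score is $\tau_p-\tau_q+\ell_q\le1$.

Let $\theta_i$ be the sum of $\ell_j$ over all $j\ge i$ in the block of $i$, and let
$v_i=\sqrt{\ell_i\theta_i}$. We claim that each $i$ has
$\theta_i\ge\frac14\min\{1,\tau_i\}$ for at least one shift. This is clear if
$\ell_i>1/2$. Otherwise, for one of the shifts, the left endpoint $a$ of the interval
containing $\tau_i$ satisfies $\tau_i-a>1/4$. If $q$ is the last index in the block
of $i$, then $\tau_{q+1}\le\max\{a,0\}$, where $\tau_{n+1}=0$. So
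$\theta_i=\tau_i-\tau_{q+1}\ge\min\{\frac14,\tau_i\}$, which proves the claim.

For that shift, $v_i\ge w_i/2$ and $\varphi(v_i)\ge\varphi(w_i)/4$. We can therefore
fix one shift for which
\begin{equation}\label{eq:shift}
\sum_i\varphi(v_i)\ge\Gamma_\eps/8 .
\end{equation}
Let $P$ be the projector given by Lemma~\ref{lem:blocks} for this partition.

\emph{A feasible matrix.} Put $h_i=1/\max\{v_i,\eps\}$, so that
\[
h_iv_i\le1,\qquad \eps h_i\le1,\qquad h_iv_i^2=\varphi(v_i).
\]
Within a block, $\theta_i$ decreases and $h_i$ is nondecreasing. For $i$ and $j$ in
the same block, define
\[
F_{ij}=\tfrac12\sqrt{\ell_i\ell_j}\;\theta_i\theta_j\,
\min\{h_i/\theta_i^2,\ h_j/\theta_j^2\},
\]
and set all other entries of the $n\times n$ matrix $F$ to zero. For positive numbers
$z_i$, the matrix $(\min\{z_i,z_j\})$ is the Gram matrix of the indicator functions of
the intervals $[0,z_i]$. Hence $F\succeq0$. For $i\le j$ in one block,
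$F_{ij}=\frac12\sqrt{\ell_i\ell_j}\,h_i\theta_j/\theta_i$.

From now on, sums over $j$ are restricted to the block of $i$. We have
$\sum_{j<i}\ell_j/\theta_j^2\le\sum_{j<i}(1/\theta_{j+1}-1/\theta_j)\le1/\theta_i$.
It follows that
\[
4(F^2)_{ii}=\ell_ih_i^2\sum_{j\ge i}\ell_j\frac{\theta_j^2}{\theta_i^2}
+\ell_i\theta_i^2\sum_{j<i}h_j^2\frac{\ell_j}{\theta_j^2}
\le2h_i^2\ell_i\theta_i=2h_i^2v_i^2 .
\]
So $F$ is feasible in \eqref{eq:gamma}, and
$\frac\eps2\FN{F}^2\le\frac14\sum_i\varphi(v_i)$.

\emph{Its value.} Since $2\ell_j\theta_j\ge\theta_j^2-(\theta_j-\ell_j)^2$,
telescoping gives
\[
\ell_i\theta_i+2\sum_{j>i}\ell_j\theta_j\ \ge\ \ell_i\theta_i+(\theta_i-\ell_i)^2
\ \ge\ \tfrac34\theta_i^2 .
\]
Consequently
\[
\tr(FP)=\frac12\sum_i\frac{h_i\ell_i}{\theta_i}
\Big(\ell_i\theta_i+2\sum_{j>i}\ell_j\theta_j\Big)\ge\frac38\sum_i\varphi(v_i).
\]
Thus $\gamma_\eps(P)\ge\frac18\sum_i\varphi(v_i)$, and \eqref{eq:shift} finishes the
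proof.
\end{proof}

Part (i) of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:subspace} and
Lemma~\ref{lem:upper}. Part (ii) follows from Theorem~\ref{thm:subspace} and
Lemma~\ref{lem:lower}, since $11\cdot64=704$. Finally, $w_i\le1$ and $\eps\le1$, so
\[
\Gamma_\eps\ge\sum_iw_i^2=\sum_i(\tau_i-\tau_{i+1})\min\{1,\tau_i\}
\ge\int_0^k\min\{1,x\}\,dx=k-\tfrac12 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

In this proof, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on
$\alpha$. Let $N=K^{\alpha/(\alpha-1)}$ and
\[
\omega(x)=\min\big\{1,\ (K/x)^{\alpha/2},\ K^\alpha x^{1/2-\alpha}\big\},\qquad
W_\eps=\int_0^\infty\varphi(\omega(x))\,dx<\infty .
\]
The three expressions attain the minimum on $(0,K]$, $[K,N]$ and $[N,\infty)$
respectively, and $\omega(N)=N^{-1/2}$. The hypothesis gives
$\tau_i\le\frac{\alpha}{\alpha-1}K^\alpha i^{1-\alpha}$. Hence
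$w_i\lesssim\omega(i)$ and $\Gamma_\eps\lesssim W_\eps$.

For the converse let $n>K$, $b_i=\min\{1,(K/i)^\alpha\}$ and
$B=\sum_{i\le n}b_i\in[1,n)$. Then $\ell_i=b_i\lfloor B\rfloor/B$ is a profile with
$b_i/2\le\ell_i\le b_i$, and for $K=1$ it is an exact power law. For $i\le n/2$ we
have $\tau_i\ge i\,\ell_{2i}\gtrsim ib_i$, so
$w_i^2\gtrsim b_i\min\{1,ib_i\}=\omega(i)^2$. Since $\omega$ is nonincreasing and
constant on $(0,1]$, this profile has $\Gamma_\eps\gtrsim W_\eps$ for all large $n$.
By Theorem~\ref{thm:main}, it remains to estimate $W_\eps$.

Let $X=(K^\alpha/\eps)^{2/(2\alpha-1)}$, and suppose first that $\eps\le N^{-1/2}$.
Then $Y=X/N\ge1$ and $\omega(X)=\eps$. Splitting the integral at $K$, $N$ and $X$
gives
\[
W_\eps=\Big[K+\int_K^N(K/x)^{\alpha/2}\,dx\Big]
+\sqrt N\,\Big[\int_1^Yy^{1/2-\alpha}\,dy+\frac{Y^{3/2-\alpha}}{2\alpha-2}\Big].
\]
Up to factors depending on $\alpha$, the two summands are
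\[
\begin{cases}\sqrt N,&\alpha<2,\\ K\log(2K),&\alpha=2,\\ K,&\alpha>2,\end{cases}
\qquad\text{and}\qquad
\begin{cases}\sqrt N\,Y^{3/2-\alpha}=\eps X,&\alpha<3/2,\\
\sqrt N\,(1+\log Y),&\alpha=3/2,\\ \sqrt N,&\alpha>3/2.\end{cases}
\]
For $\alpha\ge2$ we have $\sqrt N\le K$, and for $\alpha<3/2$ we have $\eps X=\mu$.
For $\alpha=3/2$ we have $Y=K^{-3/2}/\eps\le1/\eps$, and $Y\ge\eps^{-1/2}$ if
$\eps\le1/N$. So $W_\eps\lesssim\mu$ in all cases, and $W_\eps\asymp\mu$ when
$\eps\le1/N$.

Now let $\eps>N^{-1/2}$, where only the upper bound is claimed. For $\alpha\ge3/2$,
use the formula above at $Y=1$ and the fact that $W_\eps$ is nonincreasing in $\eps$.
For $\alpha<3/2$, use $\omega(x)\le K^\alpha x^{1/2-\alpha}$ and split the integral
at $X$ to get $W_\eps\lesssim\eps X=\mu$.

The claim for $\eps=0$ follows because $\Gamma_\eps\to\Gamma_0$ as $\eps\to0$. \qed

\section{The key role of the residual}

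The scores determine how many columns are needed, but Algorithm~\ref{alg} chooses the
columns by looking at residuals. One may ask whether a better analysis of Jolliffe's
rule would give the same bounds. It would not, because the Frobenius bound
of~\cite{PKB14} is sharp for that rule on every profile.

\begin{proposition}\label{prop:sharp}
Let $\ell$ be a profile and $S=\{1,\dots,c\}$, and suppose that $\tau=\tau_{c+1}$ lies
in $(0,1)$. The supremum of $\err(S)/\opt$ over matrices with leverage scores $\ell$
is $1/(1-\tau)$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:pkb}. For the lower bound, apply
Lemma~\ref{lem:blocks} with the indices $1,\dots,c$ as singletons and all other
indices of positive score in one block. Let $x_i=\sqrt{\ell_i/\tau}$ for $i>c$ and
$x_i=0$ otherwise. Then $\|x\|_2=1$ and $x\T Px=\tau$.

Apply Lemma~\ref{lem:lift} to $H=xx\T+\nu I$, where $\nu>0$. Since $x$ vanishes on
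$S$, we have $\mathcal E_H(S,I)\ge\mathcal E_{xx\T}(S,I)=1$. Thus
$\err(S)\ge1-\delta$, while $\opt=1-\tau+\nu(n-k)$. Let $\delta,\nu\to0$.
\end{proof}

\section{Extensions}

\subsection{Greedy steps after the largest scores}

A few greedy steps already improve on the output of Jolliffe's rule. The case $t=0$
of the next theorem is the Frobenius bound of~\cite{PKB14}. One more column reduces
the excess error from order $\tau$ to order $\tau^2$. The spectral bound in
\eqref{eq:pkb} continues to hold, because adding columns cannot increase the spectral
error.

\begin{theorem}\label{thm:warm}
Let $S_t$ be obtained from $S_0=\{1,\dots,c\}$ by $t\ge0$ greedy steps.
\begin{enumerate}
\item[(i)] If $\tau=\tau_{c+1}\in(0,1)$, then
$\displaystyle\err(S_t)\le\Big(1-\frac{\tau^2}{\tau+t}\Big)^{-1}\opt$.
\item[(ii)] If $\sum_{i>c}w_i\le1/2$, then $\err(S_1)\le\opt$.
\end{enumerate}
\end{theorem}

\begin{proof}
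(i) We may assume $\err(S_t)>\opt$. For $u\le t$ put $z_u=1-\opt/\err(S_u)\in(0,1)$.
The matrix $R=R_{S_u}$ is supported on the indices larger than $c$. The corresponding
principal submatrix of $P$ has trace $\tau$, and hence Frobenius norm at most $\tau$.
So
\[
z_u\err(S_u)=\err(S_u)-\opt\le\Phi(S_u)\le\tau\FN{R}.
\]
As $\FN{R}\le\tr R$, we get $z_0\le\tau$. For $u<t$, let $\zeta=g/\err(S_u)$ be the
relative decrease in the next step. By \eqref{eq:gain}, $\zeta\ge z_u^2/\tau^2$. Also
$z_{u+1}=(z_u-\zeta)/(1-\zeta)>0$, so $\zeta<z_u$ and $z_u<\tau^2$. Therefore
\[
\frac1{z_{u+1}}-\frac1{z_u}=\frac{\zeta(1-z_u)}{z_u(z_u-\zeta)}
\ge\frac{1-z_u}{\tau^2-z_u}\ge\frac1{\tau^2}.
\]
Summing gives $1/z_t\ge1/\tau+t/\tau^2$, which is the claim.

(ii) We may assume $R=R_{S_0}\ne0$. By \eqref{eq:gain},
$R_{ii}^2\le(R^2)_{ii}\le gR_{ii}$. So $R_{ii}\le g$, and $F=R/g$ is feasible in
\eqref{eq:gamma}. Its first $c$ rows vanish, so \eqref{eq:tri} gives
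$\Phi(S_0)\le2g\sum_{i>c}w_i\le g$. Hence
$\err(S_1)=\Phi(S_0)+\Psi(S_0)-g\le\opt$.
\end{proof}

\subsection{Approximations of rank $k$}

The matrix $CC^\dagger A$ may have rank larger than $k$, and Theorem~\ref{thm:main}
makes use of this. The bounds of~\cite{PKB14} also cover approximations of rank at
most $k$ whose columns lie in the span of $C$. Let $\err_k(S)$ be the least squared
Frobenius error of such an approximation for $C=A_S$. For this problem the optimal
count is different. Up to constants, it depends on $P$ only through the scores.

\begin{theorem}\label{thm:rankk}
Let $\eps\in(0,1]$ and $\Lambda=\sum_i\min\{1,\ell_i/\eps\}$, so that $\Lambda\ge k$.
\begin{enumerate}
\item[(i)] Given the SVD of $A$, one can find in deterministic polynomial time a set
$S$ with $|S|\le2k+2\Lambda+1$ and $\err_k(S)\le(1+\eps)\,\opt$.
\item[(ii)] For every orthogonal projector $P$ with diagonal $\ell$, there is a matrix
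with leading projector $P$ for which $\err_k(S)\le(1+\eps)\,\opt$ implies
$|S|>\Lambda/6$.
\end{enumerate}
\end{theorem}

If $\ell_i\le(K/i)^\alpha$, then $\Lambda\le\frac{\alpha}{\alpha-1}K\eps^{-1/\alpha}$.
For the exact power law, the exponent $1/\eta$ of~\cite{PKB14} thus improves to the
optimal $1/(1+\eta)$.

\begin{proof}
(i) Start from $J_1\cup\{i:\ell_i>\eps\}$, and let $\tau$ be the sum of the scores
that are at most $\eps$. Add $t=\lceil2\tau/\eps\rceil$ columns one at a time, each
decreasing $\Phi$ the most, and stop early if $\Phi=0$. The final set $S$ has at most
$2k+2\Lambda+1$ elements.

Let $R$ be the current residual matrix. Its rows with $\ell_i>\eps$ vanish, so
$\Phi=\tr(V_k\T RV_k)\le\sqrt\tau\,\FN{RV_k}$. In particular $\Phi=0$ if $\tau=0$. If
$\Phi>0$, the next step lowers it by
\[
\max_{i:\,R_{ii}>0}\frac{\|V_k\T Re_i\|_2^2}{R_{ii}}\ge\frac{\FN{RV_k}^2}{\tr R}
\ge\frac{\Phi^2}{2\tau\,\opt}.
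\]
By Lemma~\ref{lem:rec}, $\Phi(S)\le\eps\,\opt$. The matrix $\Pi_SA_k$ has rank at most
$k$. The rows of $E$ are orthogonal to those of $A_k$, so
$\FN{A-\Pi_SA_k}^2=\opt+\Phi(S)$.

(ii) Write $P=V_kV_k\T$. Put $\beta_i=1/\max\{\ell_i,\eps\}$, so that
$\beta_i\ell_i\le1$ and $\sum_i\beta_i\ell_i=\Lambda$. For $\nu>0$ define
\[
\Delta=\diag(\beta_i),\qquad D=\diag(\beta_i^2\ell_i+\nu),\qquad H=\Delta P\Delta+D ,
\]
and take $A$, $G$ and $M$ from Lemma~\ref{lem:lift}. Since $\eps\beta_i\le1$, we have
$\eps\,\opt\le\eps\tr H\le2\Lambda+n\nu$. By Lemma~\ref{lem:lift}(c), we need only
exclude sets $S$ whose size $c$ satisfies $k\le c\le\Lambda/6$.

Let $Y$ agree with $V_k$ in the rows outside $S$, and let $y_i$ be its rows. Two
applications of Cauchy--Schwarz give
\begin{align*}
\Lambda-c\le\sum_{i\notin S}\beta_i\ell_i
&\le\tr(V_k\T\Delta Y)+\sum_{i\in S}\beta_i\sqrt{\ell_i}\,\|y_i\|_2\\
&\le\sqrt k\,\FN{V_k\T\Delta Y}+\sqrt{c\,\tr(Y\T DY)}
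\le\sqrt{(k+c)\tr(Y\T HY)} .
\end{align*}
Hence $\mathcal E_H(S,V_k)\ge(\Lambda-c)^2/(2c)\ge\frac{25}{12}\Lambda$, and
Lemma~\ref{lem:lift}(b) gives $\Phi(S)\ge(1-\delta)\frac{25}{12}\Lambda$.

A best rank-$k$ approximation in the span of $A_S$ has the form $QA$, where
$Q\preceq\Pi_S$ is an orthogonal projector of rank at most $k$. We have $AA\T=G$,
$G\preceq MP+\delta M(I-P)$ and $A_k=\sqrt M\,P$. Therefore
\begin{align*}
\err_k(S)-\opt=Mk-\tr(GQ)&\ge(1-\delta)M\big(k-\tr(PQ)\big)\\
&=(1-\delta)\FN{(I-Q)A_k}^2\ge(1-\delta)\Phi(S).
\end{align*}
For small $\delta$ and $\nu$, chosen independently of $S$, the right-hand side is at
least $(1-\delta)^2\frac{25}{12}\Lambda>2\Lambda+n\nu\ge\eps\,\opt$.
\end{proof}

\section{Concluding Remarks}

In the Frobenius norm, the single quantity $\Gamma_\eps$ describes how much the
leverage scores of a matrix help in column selection. For power laws it has two
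thresholds. Above the exponent $3/2$, the number of columns no longer depends on the
accuracy. Above the exponent $2$, it is also linear in the number $K$ of columns that
precede the decay.

We have not optimized the constants, and the sharp leading constant for a given
profile remains open. It would also be useful to know whether a single pivoting rule,
cheaper than the three steps used here, attains $O(\Gamma_\eps)$ columns on every
matrix.

\end{document}
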